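# Learning the Best Myersonian Auction without Independence: A Characterization of Finite Single-Parameter Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the single-parameter auction environments with finitely many outcomes in which one can learn, from samples of bounded but arbitrarily correlated values, a truthful auction that earns almost as much as the best Myersonian (virtual-welfare maximizing) auction. This is possible if and only if every edge of the outcome polytope changes the allocation of at most two bidders. For deterministic environments, the condition says that the feasible sets of winners form a delta-matroid. In these environments and in position environments, $\tilde O(n^2W^2/\varepsilon^2)$ samples suffice for additive error $\varepsilon$, where there are $n$ bidders with values in $[0,1]$ and $W$ bounds the total allocation. For a single item, this is optimal up to logarithmic factors. In every finite environment that violates the condition, such as a public project with three bidders, not even a constant fraction of the benchmark can be learned to arbitrary additive accuracy. The positive results rest on ways of rounding auctions that make no use of independence.

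## 1 Introduction

Consider a seller who faces $n$ bidders. Their values $v=(v_1,\dots,v_n)\in[0,1]^n$ are drawn from an unknown distribution $F$, and she must design a truthful auction after seeing $t$ profiles sampled from $F$. The *environment* is a finite set $X\subseteq[0,1]^n$ of possible allocations. For a single item, $X=\{0,e_1,\dots,e_n\}$. We write $W=\max_{x\in X}\sum_i x_i$.

When the values are independent, the optimal auction is *Myersonian*: it applies a nondecreasing function $\phi_i$ to each bid and maximizes $\sum_i x_i\phi_i(v_i)$ (Myerson, 1981). Learning this auction is well understood (Cole and Roughgarden, 2014; Morgenstern and Roughgarden, 2015; Devanur et al., 2016; Guo et al., 2019; Chen et al., 2022). In particular, Gonczarowski and Nisan (2017) learn it in polynomial time in all tractable deterministic environments and in position environments, by *rounding* auctions to a grid of bids. The obstacle they identify is that one bidder's price can be very sensitive to another bidder's bid. They overcome it by resampling each bid within its grid interval, a step that requires independence. They also show that no auction on the grid can preserve the revenue on every profile (their Example A.1).

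We ask what remains of this theory when $F$ is arbitrary. One cannot compete with all truthful auctions, since $v_1$ might be an arbitrary function of the low-order digits of $v_2$. The natural agnostic benchmark is
$$\mathrm{Mye}(F)=\sup\{\mathrm{Rev}^A(F): A\text{ is Myersonian}\}.$$
If $F$ happens to be a product distribution, this is the optimal revenue. Otherwise, reaching it means doing as well as every virtual-welfare maximizer, whichever independent prior it was designed for.

Both standard approaches fail for this benchmark, already with one item and two bidders. A fixed grid fails because a tiny value $v_2\in\{0,\eta\}$ may reveal whether $v_1$ is $1/2$ or $1$. With equal probabilities, a Myersonian auction then earns $3/4$, while an auction that cannot tell $0$ from $\eta$ earns about $1/2$. Empirical revenue maximization fails as well: for every sample size, there is a distribution on which it loses a constant, however ties are broken (Example A.1).

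In this paper, we show that learning is nonetheless possible in many environments, and we identify exactly which ones. The answer depends only on the edges of the polytope $\operatorname{conv}X$.

**Definition 1.1** (Polybasic Environment; Ordinal Environment; $K$-Cell Auction).

- $X$ is *polybasic* if adjacent vertices of $\operatorname{conv}X$ always differ in at most two coordinates. (The term is due to Fujishige et al., 2004.)
- $X$ is *ordinal* if every edge of $\operatorname{conv}X$ is parallel to some $e_i$ or some $e_i\pm e_j$.
- A truthful auction is a *$K$-cell auction* if each bidder's range $[0,1]$ can be split into at most $K$ intervals, of arbitrary and possibly zero length, so that the allocation depends only on which intervals contain the bids.

Single-item, matroid and position environments are ordinal. For ordinal environments, a rounding that is good on every profile does exist, once the cells may depend on the auction.

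**Lemma 1.2** (See also Proposition 3.2). *Let $X$ be ordinal. For every Myersonian auction $A$ and every integer $m\ge1$, there is a Myersonian $O(nm)$-cell auction that loses at most $W/m$ relative to $A$ on every valuation profile.*

The idea is to write revenue as welfare minus the bidders' utilities. The utilities are nearly determined by finitely many thresholds, which we preserve. The welfare is not determined by these thresholds. However, we can resolve all remaining decisions in favor of higher welfare, so the rounded auction may earn much more than $A$ but never much less. Applying the lemma at several scales gives the following.

**Theorem 1.3** (See also Theorem 4.4 and Example A.2). *Let $X$ be ordinal. From $\tilde O(n^2W^2/\varepsilon^2)$ samples of an arbitrary distribution $F$ on $[0,1]^n$, one can learn a Myersonian auction that with high probability earns at least $\mathrm{Mye}(F)-\varepsilon$. For a single item, $\Omega(n^2/\varepsilon^2)$ samples are necessary, even for a learner that may output any truthful auction.*

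With independent values, the single-item sample complexity is $\tilde\Theta(n/\varepsilon^2)$ (Guo et al., 2019), so arbitrary correlation costs a factor of about $n$. In other environments it can make learning impossible. Our main theorem locates the boundary.

**Theorem 1.4** (See also Proposition 5.1 and Theorem 6.1). *For every finite $X\subseteq[0,1]^n$, the following are equivalent. In each part, $F$ ranges over all distributions on $[0,1]^n$.*

a. *$X$ is polybasic.*

b. *For every $\varepsilon>0$ there is a $K$ such that, for every $F$, some $K$-cell auction earns at least $\mathrm{Mye}(F)-\varepsilon$.*

c. *For all $\varepsilon,\delta>0$ there are $t$ and a learner that, given $t$ samples from any $F$, outputs a truthful auction that with probability at least $1-\delta$ earns at least $\mathrm{Mye}(F)-\varepsilon$.*

d. *There is a $C\ge1$ such that for every $\varepsilon>0$ there are $t$ and a learner that, given $t$ samples from any $F$, outputs a truthful auction that earns at least $\mathrm{Mye}(F)/C-\varepsilon$ in expectation.*

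*If $X$ is polybasic and has rational coordinates, then $t$ in Part c can be taken polynomial in $1/\varepsilon$ and $\log(1/\delta)$, with the polynomial depending on $X$.*

A deterministic environment $X\subseteq\{0,1\}^n$ is polybasic exactly when it is ordinal, and exactly when it is a delta-matroid. So among deterministic environments there is no intermediate case.

**Corollary 1.5.** *If $X\subseteq\{0,1\}^n$ is a delta-matroid, then $\tilde O(n^2W^2/\varepsilon^2)$ samples suffice to earn $\mathrm{Mye}(F)-\varepsilon$. If it is not, then for every sample size, every learner and every $\eta>0$, there is an $F$ with $\mathrm{Mye}(F)\ge3/4-\eta$ on which the learner earns at most $1/2+\eta$ in expectation.*

For example, a public project is learnable with two bidders but not with three. A knapsack of capacity $2$ with bidder sizes $2,1,1$ is not learnable, while every divisible knapsack (represented by its vertices) is.

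The learner of Theorem 1.3 runs in polynomial time for each fixed $n$. Its rounding step is polynomial in $n$ as well, in tractable environments. A learner whose whole running time is polynomial in $n$ and $1/\varepsilon$ would yield a polynomial-time algorithm for learning DNF formulas (Example A.3). We do not determine the optimal dependence on $W$, and we do not treat infinite $X$.

The work closest to ours, besides Gonczarowski and Nisan (2017), is the following. Our rounded auctions are variants of the level auctions of Morgenstern and Roughgarden (2015). Their generalization bound is distribution-free, but their proof that few levels suffice uses independence. Dudík et al. (2017) and Bubeck et al. (2017) study Myerson-type benchmarks for a single item in online models. The former fix a grid of thresholds. The latter state a rate that is linear in $n$, for values in $[1,h]$; we do not rely on it, and in our model the dependence on $n$ is quadratic. Chen et al. (2022) characterize matroids, among downward-closed environments, by strong revenue monotonicity. Their values are independent, and learning is possible on both sides of their boundary. Finally, Shalev-Shwartz et al. (2010) showed that general learning problems can be learnable even though empirical optimization fails.

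### 1.1 Structure

Section 2 sets up the model and two basic tools. Section 3 proves Lemma 1.2, and Section 4 derives the upper bound of Theorem 1.3. Section 5 treats all polybasic environments. Section 6 proves the impossibility result and completes Theorem 1.4. Appendix A contains the examples, including the lower bound of Theorem 1.3. Appendix B proves two standard lemmas.

## 2 Model, Definitions, and Background

### 2.1 Auctions

An *auction* $A$ is a measurable allocation rule $x:[0,1]^n\to X$ in which each $x_i$ is nondecreasing in $v_i$. Bidder $i$ pays
$$r_i^A(v)=v_ix_i(v)-\int_0^{v_i}x_i(z,v_{-i})\,dz.\tag{1}$$
Such an auction is dominant-strategy truthful and ex-post individually rational (Myerson, 1981). We write $r^A=\sum_i r_i^A\in[0,W]$ and $\mathrm{Rev}^A(F)=\mathbb E_{v\sim F}\,r^A(v)$. We assume $0<\varepsilon\le W$. Values in $[0,H]$ are handled by rescaling.

The *empirical distribution* $\hat F$ is uniform over the $t$ sampled profiles. We denote expectations under $F$ and $\hat F$ by $\mathbb E$ and $\hat{\mathbb E}$.

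Our learners are deterministic and output auctions as above. Our lower bounds also cover randomized learners that output randomized auctions with nonnegative payments. Such auctions need only be truthful and individually rational in expectation over their own coins, for every profile of the other bids.

### 2.2 Myersonian Auctions

For $y\in\mathbb R^n$, let $\mathrm{MAX}(y)$ be the lexicographically largest $x\in X$ that maximizes $x\cdot y$. It is a vertex of $\operatorname{conv}X$, and it is the unique maximizer for $y+(\eta,\eta^2,\dots,\eta^n)$ for all small $\eta>0$. The coordinate $\mathrm{MAX}(y)_i$ is nondecreasing in $y_i$.

**Definition 2.1** (Myersonian Auction). A *Myersonian auction* has the allocation rule $x(v)=\mathrm{MAX}(\phi_1(v_1),\dots,\phi_n(v_n))$, for some nondecreasing functions $\phi_i:[0,1]\to\mathbb R$.

An *edge direction* is the difference of two adjacent vertices of $\operatorname{conv}X$. Signs take values in $\{-,0,+\}$.

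**Lemma 2.2** (Locality). *If $d\cdot y$ and $d\cdot y'$ have the same sign for every edge direction $d$ with $d_i\ne0$, then $\mathrm{MAX}(y)_i=\mathrm{MAX}(y')_i$.*

*Proof.* Add $(\eta,\dots,\eta^n)$, with $\eta$ small, to both vectors. Now both have unique maximizers, and for each $d$ as in the statement, $d\cdot y$ and $d\cdot y'$ have the same nonzero sign. Hence no such $d$ is orthogonal to any $y^s=(1-s)y+sy'$ with $s\in[0,1]$.

All edges of the face that maximizes $y^s$ are orthogonal to $y^s$, so none of them changes coordinate $i$. The graph of a face is connected, so $x_i$ takes a single value on this face. For $s'$ near $s$, the maximizing face of $y^{s'}$ is contained in that of $y^s$. This value is therefore locally constant in $s$, and hence constant. ∎

A nonempty family of subsets of $\{1,\dots,n\}$ is a *delta-matroid* (Bouchet, 1987) if, for all members $S,T$ and all $i\in S\triangle T$, there is a $j\in S\triangle T$, possibly $j=i$, such that $S\triangle\{i,j\}$ is a member. The independent sets of a matroid are an example. The following is a case of the Gelfand–Serganova theorem (see Borovik et al., 2003). Appendix B includes a proof.

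**Lemma 2.3.** *An environment $X\subseteq\{0,1\}^n$ is polybasic if and only if it is ordinal, if and only if it is a delta-matroid.*

### 2.3 Grid Revenue

Fix an integer $m\ge1$. The *grid points* are $0,1/m,\dots,1$, and $\lfloor z\rfloor_m$ is the largest grid point not exceeding $z$. The *grid revenue* of an auction is
$$\bar r^A_m(v)=\sum_i\Bigl(\lfloor v_i\rfloor_m\,x_i(v)-\frac1m\sum_{l=1}^{\lfloor mv_i\rfloor}x_i(l/m,v_{-i})\Bigr).$$
Note that the term for bidder $i$ does not round the other bids.

**Lemma 2.4.** *Let $A$ and $A'$ be auctions with allocation rules $x$ and $x'$, and let $v$ be a profile.*

a. *$0\le\bar r_m^A(v)\le r^A(v)\le\bar r_m^A(v)+W/m$.*

b. *Suppose that $x'_i(z,v_{-i})=x_i(z,v_{-i})$ for every $i$ and every grid point $z$, and that $\sum_i\lfloor v_i\rfloor_mx'_i(v)\ge\sum_i\lfloor v_i\rfloor_mx_i(v)$. Then $r^{A'}(v)\ge r^A(v)-W/m$.*

*Proof.* Fix $i$. Let $\lfloor v_i\rfloor_m=k/m$ and $a_l=x_i(l/m,v_{-i})$, so that $0\le a_0\le\dots\le a_k\le x_i(v)$. In particular, the $i$th term of $\bar r_m^A(v)$ is nonnegative. By monotonicity,
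$$\frac1m\sum_{l=0}^{k-1}a_l+\Bigl(v_i-\frac km\Bigr)a_k\;\le\;\int_0^{v_i}x_i(z,v_{-i})\,dz\;\le\;\frac1m\sum_{l=1}^{k}a_l+\Bigl(v_i-\frac km\Bigr)x_i(v).$$
Substituting the upper bound in (1) gives the $i$th term of $\bar r_m^A(v)$. The two bounds differ by at most $(a_k-a_0)/m+(x_i(v)-a_k)/m\le x_i(v)/m$. Summing over $i$ proves Part a. The hypotheses of Part b give $\bar r_m^{A'}(v)\ge\bar r_m^A(v)$, so Part b follows from Part a. ∎

## 3 Rounding Myersonian Auctions on Every Profile

In this section and the next, $X$ is ordinal.

**Definition 3.1** ($m$-Simple Auction). Let $\Lambda=2n(m+1)+1$. A Myersonian auction is *$m$-simple* if there are nondecreasing *level functions* $\lambda_i:[0,1]\to\{-\Lambda,\dots,\Lambda\}$ such that its virtual valuations are
$$\phi'_i(z)=\begin{cases}\lambda_i(z)&\text{if }\lambda_i(z)\text{ is even},\\ \lambda_i(z)+\frac12\lfloor z\rfloor_m&\text{if }\lambda_i(z)\text{ is odd}.\end{cases}$$

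These functions are nondecreasing. Given a Myersonian auction $A=(\phi_i)$, let
$$C=\{0\}\cup\{\pm\phi_i(z): 1\le i\le n,\ z\text{ a grid point}\}.$$
Let $0=c_0<\dots<c_k$ be the nonnegative elements of $C$, and put $c_{k+1}=\infty$. Define an odd nondecreasing function $\pi:\mathbb R\to\{-\Lambda,\dots,\Lambda\}$ by setting $\pi(c_l)=2l$, and $\pi=2l+1$ on $(c_l,c_{l+1})$, for $0\le l\le k$. The *$m$-rounding* of $A$ is the $m$-simple auction $A'$ with $\lambda_i=\pi\circ\phi_i$.

An odd level set of $\lambda_i$ is an interval with no grid point, so $\phi_i'$ is constant on it. Thus $A'$ is a $(2\Lambda+1)$-cell auction.

**Proposition 3.2** (Detailed version of Lemma 1.2). *If $A'$ is the $m$-rounding of a Myersonian auction $A$, then $r^{A'}(v)\ge r^A(v)-W/m$ for every $v\in[0,1]^n$.*

*Proof.* Fix $v$. Let $y_i=\phi_i(v_i)$ and $y'_i=\phi'_i(v_i)$, and let $x=\mathrm{MAX}(y)$ and $x'=\mathrm{MAX}(y')$. We first show that
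$$y_i\in C\quad\Longrightarrow\quad x'_i=x_i.\tag{2}$$
If $y_i\in C$, then $y'_i=\pi(y_i)$ has the sign of $y_i$. Let $j\neq i$ and $s=\pm1$.

- If $y_i=sy_j$, then $y_j\in C$, and so $y'_i=sy'_j$.
- Otherwise, $\pi(y_i)-s\pi(y_j)=\pi(y_i)-\pi(sy_j)$ is a nonzero integer with the sign of $y_i-sy_j$. It differs from $y_i'-sy_j'$ by at most $1/2$.

In both cases $y'_i-sy'_j$ has the sign of $y_i-sy_j$, and Lemma 2.2 gives (2). Since (2) holds at every profile, including each $(z,v_{-i})$ with $z$ a grid point, the first hypothesis of Lemma 2.4(b) holds.

For the second hypothesis, note that every edge direction $d$ leaving the vertex $x$ satisfies $d\cdot y\le0$. Up to positive scaling, this inequality has the form $\pm y_i\le0$ or $\pm y_i\le\pm y_j$. Odd nondecreasing functions preserve such inequalities. Hence $x$ also maximizes the inner product with $\pi(y)=(\pi(y_i))_i$.

Now $y'=\pi(y)+b$, where $b_i=\frac12\lfloor v_i\rfloor_m$ if $y_i\notin C$ and $b_i=0$ otherwise. Since $x'$ is optimal for $y'$ and $x$ is optimal for $\pi(y)$, we get $b\cdot x'\ge b\cdot x$. Together with (2), this gives $\sum_i\lfloor v_i\rfloor_mx'_i\ge\sum_i\lfloor v_i\rfloor_mx_i$. ∎

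## 4 Learning via Rounded Myersonian Auctions

Uniform convergence over the $m$-simple auctions, with $m\approx W/\varepsilon$, would give a sample bound that is cubic in $1/\varepsilon$. To obtain a quadratic bound, we round at all dyadic scales and keep the rounding that does best on the sample. The analysis is a chaining argument. (Chaining with one-sided Lipschitz revenues appears, for reserve prices, in Cesa-Bianchi et al., 2017.)

We use a relative deviation bound of a standard type (cf. Haussler, 1992), proved in Appendix B. We apply it only to classes described by finitely many thresholds, for which the usual measurability conditions hold.

**Lemma 4.1.** *Let $\mathcal H$ be a class of functions into $[0,3]$ that has at most $G$ distinct restrictions to any $2t$ profiles. For all $a,\gamma>0$,*
$$\mathbb P\bigl(\exists h\in\mathcal H:\ \hat{\mathbb E}h\le a\text{ and }\mathbb Eh\ge\hat{\mathbb E}h+\gamma\bigr)\le2G\exp\Bigl(-\frac{t\gamma^2}{48(a+\gamma)}\Bigr).$$

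**Proposition 4.2.** *There are a sample size*
$$t=O\Bigl(\frac{W^2}{\varepsilon^2}\log^2\frac{2W}{\varepsilon}\cdot\Bigl(n^2\log\frac{2nW}\varepsilon+\log\frac1\delta\Bigr)\Bigr)\tag{3}$$
*and a deterministic procedure that maps $t$ samples and a Myersonian auction $A$ to a Myersonian auction $A'$, with the following property. For every $F$, with probability at least $1-\delta$, simultaneously for all $A$,*
$$\mathrm{Rev}^{A'}(F)\ge\mathrm{Rev}^A(\hat F)-\varepsilon.$$
*If $A$ is given by step functions, the procedure runs in polynomial time given an oracle for $\mathrm{MAX}$.*

*Proof.* Let $\theta=\varepsilon/W$ and $M=\lceil\log_2(4/\theta)\rceil$. The procedure is as follows.

1. Set $A_{M+1}=A$. For $\ell=M,\dots,0$, let $A_\ell$ be the $2^\ell$-rounding of $A_{\ell+1}$.
2. For $0\le\ell\le M$, let $f_\ell=\bar r^{A_\ell}_{2^M}/W$, which takes values in $[0,1]$.
3. Output $A'=A_s$, where $s\in\{0,\dots,M\}$ maximizes $\hat{\mathbb E}f_s$.

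By Proposition 3.2 and Lemma 2.4(a), for $\ell<M$ we have, on every profile,
$$f_\ell\ge f_{\ell+1}-2^{-\ell}-2^{-M}\ge f_{\ell+1}-2^{1-\ell}.\tag{4}$$
Put $h_0=1-f_0$, and $h_\ell=f_{\ell-1}-f_\ell+2^{2-\ell}$ for $1\le\ell\le M$. By (4), these functions take values in $[0,3]$. For $1\le\ell\le s$, the choice of $s$ and (4) give
$$\hat{\mathbb E}f_{\ell-1}\le\hat{\mathbb E}f_s\le\hat{\mathbb E}f_\ell+2^{2-\ell}.$$
Hence $\hat{\mathbb E}h_\ell\le a_\ell:=2^{3-\ell}$ for all $0\le\ell\le s$.

For $\ell\ge1$, let $\mathcal H_\ell$ consist of the positive parts of the functions $(\bar r^{B}_{2^M}-\bar r^{B'}_{2^M})/W+2^{2-\ell}$, where $B$ is $2^{\ell-1}$-simple and $B'$ is $2^\ell$-simple. Let $\mathcal H_0$ consist of the functions $1-\bar r^B_{2^M}/W$ with $B$ being $1$-simple. Then $h_\ell\in\mathcal H_\ell$.

On $2t$ given profiles, a member of $\mathcal H_\ell$ is determined by at most $2n$ level functions, each restricted to at most $2t+2^M+1$ points. Each restriction is specified by the locations of $2\Lambda\le10n2^\ell$ thresholds among these points. The number $G_\ell$ of restrictions of $\mathcal H_\ell$ therefore satisfies
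$$\ln G_\ell\le20n^22^\ell\ln(2t+2^M+2).$$

Let $\gamma=\theta/(2M+2)$, and note that $\gamma\le a_\ell$ for all $\ell\le M$. By Lemma 4.1, the probability that some $h\in\mathcal H_\ell$ has $\hat{\mathbb E}h\le a_\ell$ and $\mathbb Eh\ge\hat{\mathbb E}h+\gamma$ is at most
$$2\exp\Bigl(-2^\ell\Bigl[\frac{t\gamma^2}{768}-20n^2\ln(2t+2^M+2)\Bigr]\Bigr).$$
For a suitable $t$ as in (3), this is at most $\delta/(M+1)$. So with probability at least $1-\delta$, none of these $M+1$ events occurs. The events do not depend on $A$.

In that case, since $f_s$ is a constant minus $\sum_{\ell\le s}h_\ell$,
$$\frac{\mathrm{Rev}^{A'}(F)}W\ge\mathbb Ef_s\ge\hat{\mathbb E}f_s-\frac\theta2\ge\hat{\mathbb E}f_M-\frac\theta2\ge\frac{\mathrm{Rev}^A(\hat F)}W-2^{1-M}-\frac\theta2.$$
Finally, $2^{1-M}\le\theta/2$. ∎

The auction $A$ in Proposition 4.2 may be produced from the sample by any method. We now give one that is nearly optimal on the sample.

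**Lemma 4.3.** *A Myersonian auction that maximizes $\hat{\mathbb E}\,\bar r_m^A$ can be found in time $(t+m)^{O(n)}$, given an oracle for $\mathrm{MAX}$.*

*Proof.* Let $Z_i$ consist of the grid points and the sampled values of bidder $i$. The objective is a fixed linear combination of numbers $x_i(z,v_{-i})$, where $z\in Z_i$ and $v$ is a sample.

We may assume that the numbers $|\phi_i(z)|$, over all $i$ and $z\in Z_i$, are distinct and nonzero. Indeed, adding $\eta^i$ to each $\phi_i$ makes all maximizers on $\prod_iZ_i$ unique without changing the allocations. A further small increasing perturbation then changes nothing.

Delete the points of $Z_1,\dots,Z_n$ in decreasing order of $|\phi_i(z)|$, labeling each with the sign of $\phi_i(z)$. Each step removes either the largest remaining point of some $Z_i$ with label $+$, or the smallest with label $-$. Conversely, every such sequence comes from a Myersonian auction: give the $k$th-from-last point the virtual value $\pm k$ according to its label, and extend to step functions.

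These sequences are the source-to-sink paths in an acyclic graph. A node records how many points of each $Z_i$ have been deleted with each label, so there are at most $(t+m+2)^{2n}$ nodes.

Suppose that $z\in Z_i$ is deleted with sign $s$, and let $v$ be a sample. By Lemma 2.2, $x_i(z,v_{-i})=\mathrm{MAX}(y)_i$, where $y_i=s$, where $y_j=\pm2$ if $v_j$ has already been deleted with label $\pm$, and where $y_j=0$ otherwise. Thus the objective is a sum of computable arc weights, and it suffices to find a longest path. ∎

**Theorem 4.4** (Detailed version of the upper bound in Theorem 1.3). *Let $X$ be ordinal. There is a deterministic learner that, given $t$ samples as in (3) from any $F$ on $[0,1]^n$, outputs a Myersonian auction that with probability at least $1-\delta$ earns at least $\mathrm{Mye}(F)-\varepsilon$. It runs in time $t^{O(n)}$, given an oracle for $\mathrm{MAX}$.*

*Proof.* Compute $A$ by Lemma 4.3 with $m=\lceil4W/\varepsilon\rceil$. Obtain $A'$ by Proposition 4.2 with parameters $\varepsilon/4$ and $\delta/2$.

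Fix a Myersonian $A^*$ with $\mathrm{Rev}^{A^*}(F)\ge\mathrm{Mye}(F)-\varepsilon/4$. By Hoeffding's inequality, $\mathrm{Rev}^{A^*}(\hat F)\ge\mathrm{Rev}^{A^*}(F)-\varepsilon/4$ with probability at least $1-\delta/2$. By Lemma 2.4(a), $\mathrm{Rev}^A(\hat F)\ge\mathrm{Rev}^{A^*}(\hat F)-\varepsilon/4$. Passing from $A$ on $\hat F$ to $A'$ on $F$ loses at most another $\varepsilon/4$. ∎

## 5 Beyond Ordinal Environments

Now let $X$ be any polybasic environment. The allocation is still governed by pairwise comparisons, but $|\phi_i|$ may be compared with several multiples of $|\phi_j|$. Section 3 used a finite set $C$ that was closed under negation. The analogous set would have to be closed under multiplication by all of these ratios, and could be dense.

We resolve this by first replacing the auction with a truthful auction whose comparisons are periodic. The replacement is random, and on any given profile it has exactly the same revenue with high probability.

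**Proposition 5.1.** *Let $X$ be polybasic. For every $m$ there is a $K=K(X,m)$ such that, for every Myersonian auction $A$ and every distribution $F$, some $K$-cell auction $A'$ satisfies $\mathrm{Rev}^{A'}(F)\ge\mathrm{Rev}^A(F)-2W/m$. For fixed $X$ with rational coordinates, $K$ is bounded by a polynomial in $m$.*

### 5.1 Making the Comparisons Periodic

Let $\Sigma$ be the finite set consisting of $0$ and the numbers $\pm\ln|d_i/d_j|$, where $d$ is an edge direction with support $\{i,j\}$. Order $\mathbb R^3$ lexicographically. The next lemma is in the spirit of Rokhlin's lemma from ergodic theory, and its proof uses min-wise hashing (Broder, 1997).

**Lemma 5.2.** *For every $\eta\in(0,1/2)$ there are a map $p:\Sigma\to\mathbb Z$, an integer $J$, and a random strictly increasing map $\Psi:\mathbb R\to\mathbb Z\times\mathbb Z\times\mathbb R$ with the following properties, where $\hat c=(0,p(c),0)$.*

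a. *For $k\le n+1$ and $c_1,\dots,c_k\in\Sigma$, the sums $\sum_lc_l$ and $\sum_lp(c_l)$ have the same sign.*

b. *For each $a\in\mathbb R$ and $c\in\Sigma$, we have $\Psi(a+c)=\Psi(a)+\hat c$ with probability at least $1-3\eta$.*

c. *In the range of $\Psi$, each first coordinate occurs with at most $J$ second coordinates.*

*For fixed $X$ with rational coordinates, $J$ is bounded by a polynomial in $1/\eta$.*

*Proof.* The additive group $\Gamma$ generated by $\Sigma$ is free abelian. Fix a basis $b_1,\dots,b_r$. Let $B=\{\sum_lz_lb_l:z_l\in\{0,\dots,L-1\}\}$, where $L=O_X(1/\eta)$ is large enough that $|B\triangle(B+c)|\le\eta|B|$ for all $c\in\Sigma$.

Let $E$ consist of all sums of at most $n+1$ elements of $\Sigma$ and all differences of two elements of $B+\Sigma$. The coordinate vectors of elements of $E$ have $\ell_1$-norm at most some $T=O_X(1/\eta)$, with $T\ge2$. Let $Q\ge1$ be the least number such that $Q|g|\ge1$ for all nonzero $g\in E$.

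By Dirichlet's simultaneous approximation theorem, there is an integer $1\le q'\le\lceil T/\eta\rceil^r$ such that each $q'Qb_l$ is within $\eta/T$ of an integer $p(b_l)$. Put $q=q'Q$, and extend $p$ to a homomorphism $\Gamma\to\mathbb Z$. Then $|p(g)-qg|\le\eta$ on $E$, so $p$ preserves signs on $E$. This proves Part a and shows that $p$ is injective on $B+\Sigma$.

Let $J=1+\lceil\max_{c\in\Sigma}|p(c)|/\eta\rceil$. Independently choose a uniform $\xi\in[0,1)$, a uniform $\zeta\in\{0,\dots,J-1\}$, and a uniform *priority* in $[0,1]$ for every integer. Define
$$k(a)=\lfloor qa+\xi\rfloor,\qquad\beta(k)=\Bigl\lfloor\frac{k+\zeta}J\Bigr\rfloor,$$
and let $\mu(k)$ be the $g\in B$ for which $k+p(g)$ has the least priority. Set
$$\Psi(a)=\bigl(\beta(k(a)),\ k(a),\ a+\mu(k(a))\bigr).$$
This map is strictly increasing and satisfies Part c.

For Part b, write $k=k(a)$. It suffices to show that each of the identities
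$$k(a+c)=k+p(c),\qquad\beta(k+p(c))=\beta(k),\qquad\mu(k+p(c))=\mu(k)-c$$
fails with probability at most $\eta$. For the first, this holds because $|qc-p(c)|\le\eta$. For the second, it holds because $|p(c)|/J\le\eta$. For the third, consider the $g\in B\cup(B+c)$ for which $k+p(g)$ has the least priority. It is uniformly distributed, and the identity holds whenever $g\in B\cap(B+c)$.

Finally, if $X$ is rational, then each $b_l$ is the logarithm of a positive rational. By Baker (1975, Theorem 3.1), a nonzero integer combination of fixed such logarithms, with coefficients at most $T$ in absolute value, has absolute value at least $T^{-C}$ for a constant $C$. So $Q$, $q$ and $J$ are polynomially bounded. ∎

### 5.2 Rounding the Periodic Auction

*Proof of Proposition 5.1.* Apply Lemma 5.2 with $\eta=1/(3nm|\Sigma|)$.

**Step 1: An allocation rule on positions.** A *position* is either $0$ or a pair $(\pm,\omega)$ with $\omega\in\mathbb R^3$. We order positions as if $(\pm,\omega)$ were the number $\pm e^\omega$. The *comparisons* between two nonzero positions $(\pm,\omega)$ and $(\pm,\omega')$ are the signs of $\omega-\omega'-\hat c$, for $c\in\Sigma$.

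A list of reals *realizes* a list of positions if corresponding entries have the same sign and, for any two nonzero entries $y,y'$ and every $c\in\Sigma$, the sign of $\ln|y|-\ln|y'|-c$ equals the corresponding comparison. Since $0\in\Sigma$, a realization preserves order.

Every list of at most $n+1$ positions has a realization. Indeed, the requirements on the logarithms are constraints of the form $a-a'\le c$ or $a-a'<c$, with $c\in\Sigma$. Such a system is solvable over $\mathbb R$ provided that, along every simple cycle, the constants have a nonnegative sum, and a positive sum if the cycle contains a strict constraint. This condition holds for the constants $\hat c$, because the given positions solve the system in $\mathbb R^3$. By Lemma 5.2(a), it holds for the constants $c$.

For a list of $n$ positions, define $\mathrm{MAX}^*$ to be $\mathrm{MAX}$ of any realization. Since $X$ is polybasic, Lemma 2.2 shows that this is well defined, and moreover that:

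$(\ast)$ The $i$th coordinate of $\mathrm{MAX}^*$ depends only on the signs of the positions and on the comparisons that involve position $i$.

This coordinate is also nondecreasing in position $i$. To see this, jointly realize two candidates for position $i$ and the other $n-1$ positions.

**Step 2: The periodic auction.** Let $\psi_i(z)=0$ if $\phi_i(z)=0$, and otherwise let
$$\psi_i(z)=\bigl(\operatorname{sign}\phi_i(z),\ \Psi(\ln|\phi_i(z)|)\bigr).$$
Each $\psi_i$ is nondecreasing, so $\tilde x(v)=\mathrm{MAX}^*(\psi_1(v_1),\dots,\psi_n(v_n))$ defines a truthful auction $\tilde A$.

Call $a\in\mathbb R$ *good* if $\Psi(a+c)=\Psi(a)+\hat c$ for all $c\in\Sigma$. In that case, since $\Psi$ is strictly increasing, $\Psi(a')-\Psi(a)-\hat c$ has the sign of $a'-a-c$ for every real $a'$.

Fix $v$. With probability at least $1-1/m$, the numbers $\ln|\phi_j(v_j)|$ with $\phi_j(v_j)\neq0$ are all good. Then, for every $i$ and $z$, the virtual values at $(z,v_{-i})$ realize their positions, because every pair of nonzero entries includes a good one. Hence $\tilde x(z,v_{-i})=x(z,v_{-i})$, and so $r^{\tilde A}(v)=r^A(v)$. Averaging over $v\sim F$, we may fix $\Psi$ so that
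$$\mathrm{Rev}^{\tilde A}(F)\ge\mathrm{Rev}^A(F)-W/m.\tag{5}$$

**Step 3: Cells.** Let $U$ be the set of vectors $\omega$ that occur in the positions $\psi_i(z)$ of grid points $z$. Thus $|U|\le n(m+1)$. Let $U_1$ and $U_3$ be the sets of their first and third coordinates.

Split the range of $\Psi$ into *classes* as follows. First classify $(\beta,k,u)$ by the signs of $\beta-\beta^*$, for all $\beta^*\in U_1$. If $\beta\in U_1$, classify it further by the value of $k$ and by the signs of $u-u^*$, for all $u^*\in U_3$. The classes are intervals, there are $O(n^2m^2J)$ of them, and each element of $U$ forms its own class.

Two bids of bidder $i$ are in the same *cell* if their positions are both $0$, or have the same sign and class. Each bidder thus has at most $K=O(n^2m^2J)$ cells, all of them intervals.

Call a position a *separator* if it is $0$, or if its vector has one of the forms
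$$(\beta^*\pm\tfrac12,0,0),\qquad(\beta^*,k+\tfrac12,0),\qquad(\beta^*,k,u^*),$$
where $\beta^*\in U_1$, $k\in\mathbb Z$ and $u^*\in U_3$. Adding $\hat c$ shifts only the second coordinate, and does so by an integer. Hence the comparisons of a nonzero separator with a vector in the range of $\Psi$ depend only on the class of that vector. By $(\ast)$, if bidder $i$ is placed at a separator, then her allocation depends on the other bids only through their cells. This has two consequences.

(i) *If bidder $i$'s cell contains a grid point, then $\tilde x_i$ is constant on every product of cells that uses this cell.* Indeed, $\psi_i$ is constant on the cell, and its value is a separator.

(ii) *If $z<z'$ lie in different cells of bidder $i$, and $v_{-i}$ and $v'_{-i}$ lie in the same cells, then $\tilde x_i(z,v_{-i})\le\tilde x_i(z',v'_{-i})$.*

For (ii), by monotonicity it suffices to find a separator weakly between $\psi_i(z)$ and $\psi_i(z')$. If their signs differ, take $0$. Otherwise, their vectors are $(\beta,k,u)<(\beta',k',u')$ in some order, and lie in different classes. There are three cases.

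- If $\beta<\beta'$, then some $\beta^*\in U_1$ lies in $[\beta,\beta']$. Take whichever of $(\beta^*\pm\frac12,0,0)$ lies between the two vectors.
- If $\beta=\beta'$ and $k<k'$, then $\beta\in U_1$. Take $(\beta,k+\frac12,0)$.
- Otherwise, $\beta=\beta'\in U_1$, $k=k'$, and some $u^*\in U_3$ lies in $[u,u']$. Take $(\beta,k,u^*)$.

**Step 4: The rounded auction.** Fix a product of cells. Let $w_i=0$ if bidder $i$'s cell contains a grid point. Otherwise let $w_i$ be the constant value of $\lfloor\cdot\rfloor_m$ on her cell. Among the allocations that $\tilde A$ uses on this product, choose one that maximizes $w\cdot x$, and let $A'$ use it on the whole product.

By (ii), $A'$ is monotone, so it is a $K$-cell auction. By (i) and the choice of allocation, both hypotheses of Lemma 2.4(b) hold for $\tilde A$ and $A'$ at every profile. Therefore $r^{A'}\ge r^{\tilde A}-W/m$ everywhere, and (5) completes the proof. ∎

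### 5.3 Learning $K$-Cell Auctions

**Lemma 5.3.** *Let $X$ be finite, and suppose that for every $F$ some $K$-cell auction earns at least $\mathrm{Mye}(F)-\varepsilon/4$. Then*
$$\tilde O\bigl((W/\varepsilon)^2(nK+K^n\log|X|+\log(1/\delta))\bigr)$$
*samples suffice to earn $\mathrm{Mye}(F)-\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $m=\lceil4W/\varepsilon\rceil$, and output a $K$-cell auction that maximizes $\hat{\mathbb E}\,\bar r^A_m$. On any $2t$ profiles, the grid revenues of $K$-cell auctions have at most $(2t+m+2)^{nK}|X|^{K^n}$ restrictions. In particular, the maximum is attained.

Apply Lemma 4.1 to the functions $1-\bar r_m^A/W$, with $a=1$ and $\gamma=\varepsilon/(4W)$. With probability at least $1-\delta/2$, every $K$-cell auction satisfies $\mathbb E\,\bar r_m^A\ge\hat{\mathbb E}\,\bar r_m^A-\varepsilon/4$. By Lemma 2.4(a) and Hoeffding's inequality, with probability at least $1-\delta/2$ the auction from the hypothesis has empirical grid revenue at least $\mathrm{Mye}(F)-3\varepsilon/4$. Since revenue is at least grid revenue, the claim follows. ∎

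## 6 Environments in Which Learning Is Impossible

Along an edge that involves three bidders, one bidder's price depends on a weighted sum of two other virtual values. The difference of two increasing sequences can be an arbitrary sequence, so this price can encode an arbitrary table. A learner cannot know the entries that it has not sampled. (Dughmi et al., 2014, also exploit unsampled parts of a correlated distribution, in a multi-item setting.)

**Theorem 6.1.** *Suppose that $\operatorname{conv}X$ has an edge direction $d$ with at least three nonzero coordinates, and let $\Delta=\max_i|d_i|$. Let $L\ge2$ be an integer and let $h=2^{1-L}$. For every $\eta\in(0,1)$, every $t$, and every learner that uses $t$ samples, there is a finitely supported $F$ such that*
$$\mathrm{Mye}(F)\ge\Delta\,\frac{L+1}2\,h-\eta,$$
*while the learned auction earns at most $h+\eta$ in expectation.*

*Proof.* Write $d=x^1-x^0$, where $x^0$ and $x^1$ are the endpoints of the edge. No ties will arise in our use of $\mathrm{MAX}$, so we may rename bidders and endpoints to have $d_1=\Delta$ and $d_2,d_3\ne0$.

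**The distributions.** Let $h_l=2^{l-1}h$ for $1\le l\le L$. For a large $R$, draw $b_1,\dots,b_R\in\{1,\dots,L\}$ independently, with $\mathbb P(b_k\ge l)=2^{1-l}$. The value $h_{b_k}$ has mean $(L+1)h/2$, and no posted price earns more than $h$ from it.

The two sequences
$$s_2(k)=\frac{Lk-b_k+\frac12}{d_2},\qquad s_3(k)=-\frac{Lk}{d_3}$$
are strictly monotone in $k$, in directions that do not depend on $b$. For $j=2,3$, fix a sequence $u_j(1),\dots,u_j(R)\in[0,\eta/8]$ that is strictly monotone in the same direction as $s_j$ and does not depend on $b$. Let $F_b$ be uniform over the $R$ profiles
$$\bigl(h_{b_k},\,u_2(k),\,u_3(k),\,0,\dots,0\bigr).$$

**A Myersonian auction with high revenue.** For $j=2,3$, choose a nondecreasing function $\sigma_j:[0,1]\to\mathbb R$ with $\sigma_j(u_j(k))=s_j(k)$ for all $k$. Let $\sigma_1(z)=|\{l:h_l\le z\}|/d_1$, and let $\sigma_j=0$ for $j\ge4$.

Choose $y^0\in\mathbb R^n$ whose maximizers over $\operatorname{conv}X$ are exactly the given edge, so that $d\cdot y^0=0$. Let $\phi_j=y^0_j+\kappa\sigma_j$, where $\kappa>0$ is small enough that all virtual-welfare maximizers lie on this edge at every profile. If bidder 1 bids $z$ and the others bid as in the $k$th profile, then
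$$d\cdot\phi=\kappa\bigl(|\{l:h_l\le z\}|-b_k+\tfrac12\bigr).$$
The outcome is thus $x^1$ when $z\ge h_{b_k}$, and $x^0$ otherwise. By (1), bidder 1 pays $\Delta h_{b_k}$ at the $k$th profile. Therefore $\mathrm{Mye}(F_b)\ge\frac\Delta R\sum_kh_{b_k}$. By the law of large numbers, the stated lower bound on $\mathrm{Mye}(F_b)$ holds with probability tending to $1$ as $R\to\infty$.

**The learner.** Draw $b$, the samples, the learner's coins, and a fresh index $k$. With probability at most $t/R$ this index was sampled, and then bidder 1 pays at most $1$.

Otherwise, $b_k$ is independent of the learned auction and of the other bids. Bidder 1 then faces a truthful and individually rational single-bidder mechanism. Such a mechanism earns no more than the best posted price (Myerson, 1981), so her expected payment is at most $h$. By individual rationality, the other bidders always pay at most $\eta/4$ in total.

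For $R\ge4t/\eta$, the learner's expected revenue, averaged over $b$, is therefore at most $h+\eta/2$. Revenues are nonnegative. So for large $R$, the average remains at most $h+\eta$ after we condition on the lower bound for $\mathrm{Mye}(F_b)$. Some $b$ thus satisfies both claims. ∎

*Proof of Theorem 1.4.* Proposition 5.1 shows that Part a implies Part b. Lemma 5.3 shows that Part b implies Part c, and the two together give the polynomial bound for rational $X$. Part c implies Part d with $C=1$, since revenues are nonnegative and $\mathrm{Mye}(F)\le W$.

Suppose that Part d holds and $X$ is not polybasic. Choose $L\geq 2$ with $\Delta(L+1)/2\ge2C$, and take $\varepsilon=\eta=h/4$. For the distribution of Theorem 6.1, we have $\mathrm{Mye}(F)/C-\varepsilon\ge3h/2$, while the learner earns at most $5h/4$. This is a contradiction. ∎

*Proof of Corollary 1.5.* Combine Lemma 2.3 with Theorem 4.4, and with Theorem 6.1 for $\Delta=1$ and $L=2$. ∎

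## A Examples Omitted from the Main Text

All three examples concern a single item.

**Example A.1.** *For every $t$, there is a two-bidder distribution $F$ with the following property. Any rule that returns a Myersonian auction with empirical revenue at least $\mathrm{Mye}(\hat F)-1/(16t^2)$ earns at most $\mathrm{Mye}(F)-1/25$ in expectation.*

Let $\alpha=1/(8t)$ and $\eta=\alpha/(100t^2)$. Draw a uniform *block* $k\in\{1,\dots,t\}$ and a uniform bit $b$, and set
$$v_1=\tfrac12+(2k+b)\alpha,\qquad v_2=k\eta.$$
In a Myersonian auction, bidder 1 faces a posted price in each block. Any choice of one of the two values of each block is increasing in $k$. It is therefore implemented by taking $\phi_1(z)=z$ and letting $\phi_2(k\eta)$ be the chosen price. So a single Myersonian auction extracts from bidder 1 the largest possible total sample payment in every block at once.

Bidder 2 pays at most $\alpha/100$ over the whole sample, and the returned auction is within $\alpha/2$ of the best total sample revenue. Hence, in every block, it falls short of that largest total by less than $\alpha$. Consider a block that was sampled exactly once, with $b=1$. There its price must exceed the low value. The expected fraction of such blocks is $\frac12(1-1/t)^{t-1}\ge1/(2e)$.

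Under $F$, the low value is the best price in each block, and any higher price earns at least $1/4$ less. Bidder 2 contributes at most $1/800$. The expected loss is therefore at least $1/(8e)-1/800>1/25$.

The next two examples share an observation. Fix the other bids, and suppose that a bidder wins with probability $a$ when she bids $1/2$. Individual rationality at value $1/2$ and truthfulness at value $1$ give
$$\text{payment at }\tfrac12\le\tfrac a2,\qquad\text{payment at }1\le1-\tfrac a2.\tag{6}$$

**Example A.2.** *For $n\ge2$ and $\varepsilon\le1/80$, earning $\mathrm{Mye}(F)-\varepsilon$ with probability $2/3$ for every $F$ requires $\Omega(n^2/\varepsilon^2)$ samples.*

Let $k=\lfloor n/2\rfloor$ and $\gamma=20\varepsilon$. For $\sigma\in\{\pm1\}^{k\times k}$, define $F_\sigma$ as follows. Draw a uniform pair $(i,j)\in\{1,\dots,k\}^2$. Set $v_{k+j}=\varepsilon i/k$. Set $v_i=1$ with probability $\frac12+\sigma_{ij}\gamma$, and $v_i=\frac12$ otherwise. All other values are $0$.

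For $i\le k$, let $\phi_i$ equal $-1$ on $[0,\frac12)$, equal $4i$ on $[\frac12,1)$, and equal $4i+2$ at $1$. Let $\phi_{k+j}$ be nondecreasing with $\phi_{k+j}(0)=-1$ and $\phi_{k+j}(\varepsilon i/k)=4i+\sigma_{ij}$. A leftover bidder has virtual value $-1$. On the pair $(i,j)$, this auction offers bidder $i$ the price $1$ if $\sigma_{ij}=1$, earning at least $\frac12+\gamma$. Otherwise it offers the price $\frac12$, earning $\frac12$.

For an arbitrary truthful auction, let $a_{ij}$ be the probability that bidder $i$ wins with bid $\frac12$ on the pair $(i,j)$. By (6), its revenue on this pair is at most $\frac12+\sigma_{ij}\gamma(1-a_{ij})+\varepsilon$. View $a_{ij}$ as the probability of guessing $\sigma_{ij}=-1$, and let $e$ be the average error probability of these $k^2$ guesses. The auction then loses at least $\gamma e-\varepsilon$ relative to $\mathrm{Mye}(F_\sigma)$. A successful learner thus has $e\le0.1$ with probability at least $2/3$, so the expectation of $e$ is at most $0.4$.

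On the other hand, the laws of $t$ samples under two matrices that differ in one entry have Kullback–Leibler divergence at most $16\gamma^2t/k^2$. If $t\le k^2/(800\gamma^2)$, then Pinsker's inequality bounds their total variation distance by $0.1$. For uniform $\sigma$, every guess then errs with probability at least $0.45$, a contradiction.

**Example A.3.** *Suppose that a learner runs in time $\operatorname{poly}(n,1/\varepsilon)$ and, for every $F$, outputs an efficiently computable truthful auction that with high probability earns $\mathrm{Mye}(F)-\varepsilon$. Then DNF formulas are PAC learnable in polynomial time.*

Map a labeled example $(u,b)$, with $u=(u_2,\dots,u_n)\in\{0,1\}^{n-1}$ and $b\in\{0,1\}$, to the profile with $v_1=(1+b)/2$ and $v_j=\varepsilon u_j$.

Let $g$ be a monotone disjunction. Give bidder 1 the virtual values $-1$, $1$ and $3$ on $[0,\frac12)$, $[\frac12,1)$ and $\{1\}$, respectively. Give bidder $j$ the virtual value $2$ if $u_j$ occurs in $g$ and $v_j\ge\varepsilon$, and $-1$ otherwise. This auction offers bidder 1 the price $(1+g(u))/2$, so it earns at least $\mathbb Ev_1-\frac12\mathbb P(g(u)\ne b)$.

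Conversely, given a truthful auction, predict $b=0$ exactly when bidder 1 wins with bid $\frac12$. By (6), the auction earns at most $\mathbb Ev_1-\frac12\mathbb P(\text{prediction}\ne b)+\varepsilon$. The learned auction therefore predicts within $4\varepsilon$ of the best monotone disjunction. Adding a variable for each negated literal gives agnostic learning of disjunctions, and hence of conjunctions. This implies PAC learning of DNF formulas (Kearns et al., 1994).

## B Proofs Omitted from the Main Text

*Proof of Lemma 2.3.* Edge directions have entries in $\{0,\pm1\}$, so polybasic and ordinal coincide. Complementing a coordinate preserves all three properties, so we may move any chosen member of $X$ to $\emptyset$.

Suppose that $X$ is polybasic, that $\emptyset,T\in X$, and that $i\in T$. The vector of $T$ is a nonnegative combination of the vertices adjacent to $\emptyset$. Those with a positive coefficient are subsets of $T$ of size at most two, and one of them contains $i$. This is the required exchange.

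Conversely, let $X$ be a delta-matroid in which $\emptyset$ and $T$ are adjacent and $|T|\ge3$. Choose weights $y$ under which $\emptyset$ and $T$ have weight $0$ and all other members have negative weight. Let $i\in T$ maximize $|y_i|$ over $T$. If $y_i\ge0$, exchange from $\emptyset$ gives a member $\{i,j\}\subseteq T$ of nonnegative weight. If $y_i<0$, exchange from $T$ gives a member $T\setminus\{i,j\}$ of nonnegative weight. In either case this member is neither $\emptyset$ nor $T$, a contradiction. ∎

*Proof of Lemma 4.1.* We may assume that $t\gamma^2\ge24(a+\gamma)$, since otherwise the bound exceeds $1$. Draw a second sample of size $t$, and denote averages over it by $\hat{\mathbb E}'$.

Suppose that on the first sample some $h$ has $\hat{\mathbb E}h\le a$ and $\rho:=\mathbb Eh-\hat{\mathbb E}h\ge\gamma$. The variance of $h$ is at most $3(a+\rho)$. By Chebyshev's inequality, the probability that $\hat{\mathbb E}'h<\mathbb Eh-\rho/2$ is at most $12(a+\rho)/(t\rho^2)\le1/2$.

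So with conditional probability at least $1/2$, we have $D:=\hat{\mathbb E}'h-\hat{\mathbb E}h\ge\gamma/2$. Since $S:=\hat{\mathbb E}'h+\hat{\mathbb E}h\le2a+D$, this implies
$$D>0\quad\text{and}\quad D^2\ge\kappa S,\qquad\text{where }\kappa=\frac{\gamma^2}{8(a+\gamma)}.\tag{7}$$
The probability in the lemma is thus at most twice the probability that some $h\in\mathcal H$ satisfies (7).

Condition on the $2t$ profiles, and independently swap the $k$th profiles of the two samples with probability $1/2$, for each $k$. This preserves their joint law. For a fixed $h$, the quantity $S$ is unchanged, while $tD$ is a sum of terms with independent random signs whose squares total at most $3tS$. By Hoeffding's inequality, (7) has probability at most $\exp(-t\kappa/6)$. A union bound over the $G$ restrictions completes the proof. ∎
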